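# FROM COVERAGE BOUNDS TO WORST-CASE RISK: THE OPTIMAL FINITE-BUDGET LAW FOR RANDOM-FEATURE SOFTMAX ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random features turn softmax attention into a ratio of two Monte Carlo sums. A recent analysis bounds the mean squared output error of $M$ independent features by $(\sqrt J+\rho\sqrt B)^2/M$. Here $J$ is the large-sample output variance, $B$ is the $\chi^2$ coverage error of the proposal, and $\rho$ is the radius of the values. We determine the largest error compatible with these three numbers. For $M\ge1+B$ it equals

$$\frac JM+\rho^2\Big(\frac B{1+B}\Big)^M$$

up to a factor $1+O((1+B)/M)$, uniformly in all parameters. We also find the optimal coefficient, $7B+2$, of the first correction to the variance term. Only second moments are assumed, and the result holds for self-normalized importance sampling of any bounded vector integrand. We then treat orthogonal random features with arbitrary Gaussian-mixture proposals. An upper bound of the same form holds at every budget, with $J$ multiplied by $1+3/(d+1)$ and the exponent halved. Neither change can be reduced. Both risk expressions are convex in the proposal, which gives a calibration objective with a finite-budget guarantee.

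## 1 INTRODUCTION

Positive random features make softmax attention linear in the sequence length (Choromanski et al., 2021). One bank of $M$ vectors, drawn from a proposal $q$, estimates both the value-weighted sum and its normalizer. As $M\to\infty$, the mean squared error of their ratio behaves like $J/M$. At a finite budget the normalizer is occasionally far too small, and a guarantee must account for these banks.

Anonymous (2027) analyze this effect through proposal coverage. For independent and identically distributed (iid) draws, their Theorem 1 identifies the normalizer's relative mean squared error as $B/M$, where $B$ is a $\chi^2$ divergence. Their Proposition 1 transfers this to the output risk:

$$R_M(q)\le\frac{(\sqrt J+\rho\sqrt B)^2}{M}.\tag{1}$$

Two questions remain. First, (1) charges normalizer error at rate $1/M$, although that error is absent from the limit of $MR_M$. The bound can therefore exceed the risk by an arbitrarily large factor that persists as $M$ grows. Second, the main experiments in that work use orthogonal random features (ORF), to which neither statement applies.

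We answer both questions by splitting the error according to whether the *sum* of the importance weights exceeds their second moment $1+B$. Below this level, the error is dominated by a product over the draws. Above it, a Laplace transform controls the ratio without higher moments.

Our contributions are the following.

1. **The optimal law for independent draws.** We prove upper and lower bounds on the worst-case risk whose ratio tends to one as $M/(1+B)$ grows (Theorem 1). The value radius enters the required budget logarithmically, whereas it enters quadratically in (1).
2. **Guarantees for orthogonal banks.** We bound normalizer and output error for every Gaussian mixture and every budget, including banks that consist of one dependent block (Theorem 2).
3. **Convex calibration.** Minimizing the risk law over mixture weights is a convex problem whose solution has a finite-budget guarantee (Section 4).

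## 2 Related Work

**Random features and orthogonal sampling.** Zheng et al. (2022) interpret random-feature attention as self-normalized importance sampling. We use the formulation of Anonymous (2027), whose MINT proposals are Gaussian mixtures. Orthogonal draws (Yu et al., 2016) lower the variance of individual kernel estimates for isotropic positive features (Choromanski et al., 2021; Likhosherstov et al., 2022). Lin et al. (2020) obtain concentration for functions of one projection. For general integrands, orthogonality can increase variance (Rowland et al., 2019), and spherical harmonics describe the effect (Belhadji et al., 2024; Petrovic et al., 2025). Our normalizer bound is a short consequence of that description. The new step for ORF is control of the random ratio.

That step uses the Brascamp–Lieb inequality on the orthogonal group (Barthe et al., 2011), which extends work of Carlen et al. (2004). One estimate follows the approach of Klartag & Regev (2011) to random equators. Mahabadi et al. (2026) use a Brascamp–Lieb inequality in place of independence for structured Fourier features.

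**Importance sampling.** For scalar integrands, Agapiou et al. (2017, Theorem 2.1) give $R_M\le4\rho^2(1+B)/M$. Deligiannidis et al. (2026, Theorem 2.2) obtain the order $1/M$ for unbounded integrands, with a moment-dependent constant. Chatterjee & Diaconis (2018) and Block & Shetty (2026) bound the error through the tails of the weights. Their results also cover $B\gg M$, but they do not identify the risk given $(J,B,\rho)$.

Some exponentially small remainder is easy to obtain. The lower-tail inequality of Maurer (2003) gives, for $0<t<1$,

$$R_M\le\frac{J}{(1-t)^2M}+\rho^2e^{-t^2M/(2(1+B))}.$$

The correct leading constant requires $t\to0$, which destroys the exponent, and no $t$ gives the correct exponent. To our knowledge, Theorem 1 is the first bound that attains both. Its proof refines the splitting of Agapiou et al. (2017) and Anonymous (2027). It also uses the Laplace representation of ratios (de la Peña et al., 2025), which Anonymous (2027) apply to attention.

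## 3 From Coverage Coefficients to Worst-Case Output Risk

Section 3.1 defines the coefficients. Sections 3.2 and 3.3 treat independent and orthogonal banks. Throughout, $d\ge2$ is the head dimension and expectations are over the bank. The letter $C$ denotes an absolute constant that may change between lines.

### 3.1 Three coefficients of an attention row

A row consists of a query $x\in\mathbb R^d$ and finitely many keys $y_j\in\mathbb R^d$ with vector values $v_j$. Its attention weights are $\alpha_j=e^{x^\top y_j}/D$, where $D=\sum_je^{x^\top y_j}$. Its output is $o=\sum_j\alpha_jv_j$.

Let $\gamma=\mathcal N(0,I_d)$, and let $q>0$ be a proposal density. The positive feature of a vector $y$ is $\sqrt{\gamma(\omega)/q(\omega)}\,e^{\omega^\top y-\|y\|^2/2}$. Averaging query–key feature products over $\omega_1,\dots,\omega_M\sim q$ gives

$$\widehat K_j=\frac{e^{x^\top y_j}}M\sum_m\frac{p_j(\omega_m)}{q(\omega_m)},\qquad p_j=\mathcal N(x+y_j,I_d).$$

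Set $\widehat D=\sum_j\widehat K_j$ and $\widehat o=\sum_j\widehat K_jv_j/\widehat D$. The output risk is $R_M(q)=\mathbb E\|\widehat o-o\|^2$. Define

$$Q=\sum_j\alpha_jp_j,\qquad G=\sum_j\alpha_j(v_j-o)p_j,\qquad W=\frac Qq,\qquad Z=\frac Gq.$$

Then $\mathbb E_qW=1$ and $\mathbb E_qZ=0$. With a subscript $m$ denoting evaluation at $\omega_m$,

$$\frac{\widehat D}D=\frac1M\sum_mW_m,\qquad\widehat o-o=\frac{\sum_mZ_m}{\sum_mW_m}.\tag{2}$$

For $J,B,\rho>0$, call a row and proposal *admissible* if

$$J_o(q):=\mathbb E_q\|Z\|^2\le J,\qquad\chi^2(Q\|q)=\operatorname{Var}_qW\le B,\qquad\rho_v:=\max_j\|v_j-o\|\le\rho.$$

Write

$$\kappa=1+B,\qquad\theta=\frac B{1+B},\qquad\mathcal E_M=\frac JM+\rho^2\theta^M.$$

Since $\|Z\|\le\rho W$, nothing is lost by taking $J\le\rho^2\kappa$.

### 3.2 The optimal law for independent draws

Let $\mathcal R_M(J,B,\rho)$ be the supremum of the iid risk over all admissible rows and proposals.

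**Theorem 1 (Optimal finite-budget output risk).** *The following hold for iid banks.*

*(a) Every admissible row and proposal satisfy $R_M(q)\le C\mathcal E_M$ for all $M\ge1$. For $M\ge\kappa$,*

$$R_M(q)\le\Big(1+\frac{7B+2}M+\frac{C\kappa^2}{M^2}\Big)\frac JM+\Big(1+\frac{C\kappa^2}{M^2}\Big)\rho^2\theta^M.\tag{3}$$

*(b) If $J\le\rho^2\kappa$, then for all $M\ge1$,*

$$\mathcal R_M(J,B,\rho)\ge(1-\theta^M)^2\frac JM+\rho^2\theta^M.\tag{4}$$

*Three keys, scalar values, and unit-covariance Gaussian mixtures suffice for this bound.*

*(c) For every $B>0$ and $c<7B+2$, there are $J,\rho>0$ such that $\mathcal R_M(J,B,\rho)\ge(1+c/M)J/M$ for all large $M$.*

Appendix A proves (a), and Appendix C.1 proves (b) and (c). The proof of (a) uses no Gaussian structure, so it applies to any self-normalized importance sampler with a bounded integrand.

**Corollary 1 (Worst-case risk and required budget).** *Suppose $J\le\rho^2\kappa$. For $M\ge\kappa$,*

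$$1-2e^{-M/\kappa}\le\frac{\mathcal R_M(J,B,\rho)}{\mathcal E_M}\le1+\frac{7\kappa}M+\frac{C\kappa^2}{M^2}.$$

*For every $M$, the quantity $\mathcal R_M$ is within absolute constant factors of $\min\{\rho^2,\mathcal E_M\}$. For $0<\delta\le\rho/2$, the least $M$ with $\mathcal R_M\le\delta^2$ is within absolute constant factors of*

$$1+\frac J{\delta^2}+\frac{\log(\rho/\delta)}{\log(1+1/B)}.$$

The proof is in Appendix D. Since $M\theta^M\le\sum_{k\ge1}\theta^k=B$, the expression $\mathcal E_M$ never exceeds the right side of (1).

The gap between the certified budgets can be exponential. Take two well-separated keys with weights $(\eta,1-\eta)$ and values $(1,0)$, and let $q=(p_1+p_2)/2$. This row is admissible for $(J,B,\rho)=(4\eta^2,1,1)$ by Appendix C.1, and its coverage error is close to one for small $\eta$. To certify risk $o^2=\eta^2$, bound (1) needs order $\eta^{-2}$ features. Theorem 1 needs order $\log(1/\eta)$.

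### 3.3 Orthogonal banks

Let $q=\sum_r\pi_r\mathcal N(c_r,\Sigma_r)$ with $\Sigma_r\succ0$. A Gaussian-marginal ORF bank has

$$\omega_m=c_{r_m}+\Sigma_{r_m}^{1/2}\zeta_mu_m.$$

The directions $u_m$ come in blocks of $d$ columns from independent Haar orthogonal matrices, and the last block may be incomplete. The labels $r_m\sim\pi$ and radii $\zeta_m\sim\chi_d$ are independent of each other and of the directions. Put $\nu_d=1+3/(d+1)$.

**Theorem 2 (Normalizer and output error under ORF).** *For every admissible row and Gaussian-mixture proposal, and every $M\ge1$, an ORF bank satisfies*

$$\mathbb E(\widehat D/D-1)^2\le\nu_d\,\frac{\chi^2(Q\|q)}M,\tag{5}$$

$$R_M(q)\le\Big(1+C\min\Big\{1,\frac{\kappa+d}M\Big\}\Big)\Big(\nu_d\frac JM+\rho^2\theta^{M/2}\Big).\tag{6}$$

*In each dimension, $\nu_d$ cannot be lowered in either inequality. The exponent $M/2$ cannot be replaced by $\beta M$ for any $\beta>1/2$, even if $C$ may depend on $d$.*

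Appendix B proves the bounds, and Appendix C.2 proves their optimality. The hardest case is a single block. One draw then confines all the others to an equator, on which the weights may almost vanish. We show that such equators are rare enough to be absorbed by the last term of (6).

## 4 From the Risk Law to Convex Calibration

MINT shares one proposal among finitely many rows $i$ with weights $\beta_i\ge0$. It fits the mixture weights by local optimization of a numerical approximation to

$$\mathcal F_M(q)=M\sum_i\beta_iR_{M,i}(q),$$

which is generally nonconvex. Theorem 1 suggests the objective

$$\mathcal G_M(q)=\sum_i\beta_i\big[J_{o,i}(q)+M\rho_{v,i}^2\,\theta_i(q)^M\big],\qquad\theta_i(q)=\frac{\chi^2(Q_i\|q)}{1+\chi^2(Q_i\|q)}.$$

**Corollary 2 (Convex calibration).** *Let $\mathcal Q$ be a convex family of proposals with finite coverage errors. Then $\mathcal G_M$ is convex on $\mathcal Q$, and $\mathcal F_M\le C\mathcal G_M$ for iid banks. Suppose some $q_0\in\mathcal Q$ has $1+\chi^2(Q_i\|q_0)\le\kappa_0$ for all $i$. Then every minimizer $\widehat q$ of $\mathcal G_M$ satisfies*

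$$\mathcal F_M(\widehat q)\le C\Big[\inf_{q\in\mathcal Q}\sum_i\beta_iJ_{o,i}(q)+Me^{-M/(2\kappa_0)}\sum_i\beta_i\rho_{v,i}^2\Big].$$

*For Gaussian mixtures with ORF banks and $M\ge2$, the same holds with $\theta_i^{M/2}$ in $\mathcal G_M$ and $e^{-M/(4\kappa_0)}$ in the bound.*

Thus a budget of $\kappa_0$ times a logarithmic factor achieves the family's best large-sample variance, up to a constant. The proof (Appendix D) compares $\widehat q$ with a defensive mixture in the sense of Hesterberg (1995).

## 5 Conclusion

Given the output variance, coverage error, and value radius, the worst-case iid risk is the variance term plus a geometric term with base $B/(1+B)$. Orthogonal banks obey a bound of the same form, with an optimal variance factor and exponent.

These are worst-case statements, and a particular row can have much smaller risk. The absolute constants $C$ are not optimized and are large for orthogonal banks with few blocks. For ORF we prove optimality of the factor and the exponent separately. The worst-case ORF risk at each fixed $B$ remains open.

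## A Proofs for Independent Draws

Set $X=W/\kappa$, $S=\sum_mX_m$, $U=\sum_mZ_m$, and $\lambda=M/\kappa$. By (2), and because $\widehat o$ is a convex combination of the values,

$$\|\widehat o-o\|\le\min\Big\{\rho,\frac{\|U\|}{\kappa S}\Big\}.\tag{7}$$

From $\mathbb EW=1$ and $\mathbb EW^2\le\kappa$ we obtain, for $s\ge0$,

$$\mathbb E(1-X)^2\le\theta,\qquad a(s):=\mathbb Ee^{-sX}\le\bar a(s):=1-\frac{1-e^{-s}}\kappa.\tag{8}$$

The first inequality follows by expanding the square. The second is the two-point bound of Bennett (1962). To verify it, note that $\varphi(x)=(1-e^{-sx})/x=\int_0^se^{-tx}dt$ is convex and nonincreasing. Jensen's inequality under the density $Wq$ gives

$$1-a(s)=\kappa^{-1}\mathbb E[W\varphi(X)]\ge\kappa^{-1}\varphi(\mathbb E[WX])\ge\kappa^{-1}\varphi(1).$$

### A.1 Splitting the error at the second moment

Call a scalar function $z$ *standardized* if $\mathbb E_qz=0$ and $\mathbb E_qz^2=1$. For $\epsilon>0$, define

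$$F_z(s)=\frac1M\mathbb E\Big[\Big(\sum_mz_m\Big)^2e^{-sS}\Big],\qquad\Lambda_\epsilon=\sup_z\lambda^2\Big[\int_0^1sF_z(s)\,ds+\Big(2+\frac3\epsilon\Big)F_z(1)\Big],$$

where the supremum is over standardized $z$.

**Lemma 1 (Product remainder).** *For any joint law of the bank with marginals $q$,*

$$R_M(q)\le\Lambda_\epsilon\frac JM+(1+\epsilon)\rho^2\,\mathbb E\prod_m(1-X_m)_+^2.$$

*Proof.* The identity $1=\min(S,1)+(1-S)_+$ and (7) give

$$\|\widehat o-o\|\le\frac{\|U\|}{\kappa\max(S,1)}+\rho(1-S)_+.\tag{9}$$

Square this inequality. The cross term vanishes unless $S<1$, in which case $1\le3e^{-S}$. It is therefore at most

$$3\epsilon^{-1}\kappa^{-2}\|U\|^2e^{-S}+\epsilon\rho^2(1-S)_+^2.$$

Next,

$$\max(S,1)^{-2}\le\int_0^1se^{-sS}ds+2e^{-S}.$$

For $S\ge1$, this follows from $S^{-2}=\int_0^\infty se^{-sS}ds$ and $\int_1^\infty se^{-sS}ds=(S^{-1}+S^{-2})e^{-S}$. For $S<1$, it follows because the right side decreases in $S$.

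Finally, $(1-S)_+\le\prod_m(1-X_m)_+$. Take expectations. Each coordinate of $Z$ is a multiple of a standardized function, and the squared multiples sum to at most $J$. ∎

### A.2 Proof of Theorem 1(a)

By independence and (8), the expected product in Lemma 1 is at most $\theta^M$. If $\lambda\le4$, then $F_z\le1$ and $\epsilon=1$ give $R_M\le C\mathcal E_M$. This also gives (3) for $1\le\lambda\le4$. It remains to prove (3) for $\lambda>4$, where it implies $R_M\le C\mathcal E_M$.

Fix a standardized $z$ and put

$$b(s)=\mathbb E[z(1-e^{-sX})],\qquad h(s)=\mathbb E[z^2(1-e^{-sX})]\in[0,1].$$

Independence gives

$$F_z=(1-h)a^{M-1}+(M-1)b^2a^{M-2}.$$

Cauchy–Schwarz bounds $b^2$ in two ways:

$$b^2\le\operatorname{Var}(e^{-sX})\le\frac{s^2B}{\kappa^2},\qquad b^2\le h\,\mathbb E(1-e^{-sX})\le\frac{sh}\kappa.\tag{10}$$

**Expanding the powers.** The function $\log\bar a(s)$ is the cumulant generating function of a Bernoulli$(1/\kappa)$ variable at $-s$. For $s\ge0$, its second derivative lies in $[0,1/\kappa]$ and its third derivative has absolute value at most $1/\kappa$. Set $\ell_k=\lambda s+(M-k)\log\bar a$ for $k=1,2$. Taylor's theorem gives, on $[0,1]$,

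$$0\le\ell_k\le2s+\frac{\lambda s^2}2\le2+\frac{\lambda s}2,\qquad\ell_1\le\frac s\kappa+\frac{\lambda\theta s^2}2+\frac{\lambda s^3}6.$$

Since $a\le\bar a$ and $\ell_1\ge0$, we have $F_z\le e^{-\lambda s}(e^{\ell_1}-h+Mb^2e^{\ell_2})$. Now use $e^{\ell_1}\le1+\ell_1+\ell_1^2e^{\ell_1}$, $e^{\ell_2}\le1+\ell_2e^{\ell_2}$, and $Mb^2\le\lambda s^2$. For $s\in[0,1]$ this yields

$$F_z(s)\le e^{-\lambda s}\Big[1+\frac s\kappa+\frac{\lambda\theta s^2}2+Mb^2-h\Big]+C(s^2+\lambda^2s^4)e^{-\lambda s/2}.\tag{11}$$

The bracket is nonnegative for all $s\ge0$, so we may extend its integral to $[0,\infty)$. Let $d\mu=\lambda^2se^{-\lambda s}ds$. This is a probability measure with first two moments $2/\lambda$ and $6/\lambda^2$. With $I_b=\int Mb^2d\mu$ and $I_h=\int h\,d\mu$,

$$\lambda^2\int_0^1sF_z\,ds\le1+\frac{3B+2}M+I_b-I_h+\frac C{\lambda^2}.\tag{12}$$

**Cancellation between diagonal and cross terms.** The first bound in (10) gives $I_b\le6B/M$. For $x\ge0$ and $r=\lambda/(\lambda+x)$,

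$$\int\lambda s(1-e^{-sx})\,d\mu=2(1-r^3)\le3(1-r^2)=3\int(1-e^{-sx})\,d\mu,$$

because $1-3r^2+2r^3=(1-r)^2(1+2r)\ge0$. Set $x=X$, multiply by $z^2$, and take expectations. The second bound in (10) then gives $I_b\le3I_h$. Hence

$$I_b-I_h\le\tfrac23I_b\le4B/M.$$

By (11), $F_z(1)\le C\lambda^2e^{-\lambda/2}$. With $\epsilon=\lambda^{-2}$, (12) therefore gives

$$\Lambda_\epsilon\le1+\frac{7B+2}M+\frac C{\lambda^2}.$$

Lemma 1 proves (3). ∎

## B Proofs for Orthogonal Banks

### B.1 Two facts about Haar frames

Let $\sigma$ be the uniform probability measure on the unit sphere. Write $\bar g(u)=\mathbb E[g(\omega_1)\mid u_1=u]$.

**Covariances.** The Funk transform $\mathcal T$ sends a function on the sphere to its averages over the equators $u^\perp$. By the Funk–Hecke formula (see Petrovic et al., 2025, Section 5), it annihilates spherical harmonics of odd degree and multiplies those of degree $2j$ by

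$$\tau_{2j}=(-1)^j\prod_{i=1}^j\frac{2i-1}{d+2i-3}.$$

The numbers $|\tau_{2j}|$ are nonincreasing, with $\tau_2=-1/(d-1)$ and $\tau_4=3/(d^2-1)$. For distinct draws in one block, $\mathbb E[g_mg_n]=\langle\bar g,\mathcal T\bar g\rangle$. Thus, for $g\in L^2(q)$ and any index set $I$,

$$\operatorname{Cov}(g_m,g_n)\le\frac{3\operatorname{Var}g}{d^2-1},\qquad\operatorname{Var}\sum_{m\in I}g_m\le\nu_d|I|\operatorname{Var}g.\tag{13}$$

Taking $g=W$ proves (5).

**Products.** Barthe et al. (2011, Proposition 9) show that the columns $u_1,\dots,u_n$ of a Haar matrix in $SO(n)$, $n\ge2$, satisfy

$$\mathbb E\prod_if_i(u_i)\le\prod_i\|f_i\|_{L^2(\sigma)}$$

for nonnegative $f_i$. Reflecting one column extends this to $O(n)$. Averaging over labels and radii, and applying Jensen's inequality, gives

$$\mathbb E\prod_mY_m\le\prod_m(\mathbb EY_m^2)^{1/2}\tag{14}$$

whenever $Y_m\ge0$ depends only on $(r_m,\zeta_m,u_m)$. For $d\ge3$, (14) also holds for the remaining draws conditionally on one triple $(r_m,\zeta_m,u_m)$. Indeed, the other directions in its block are then part of a Haar frame of $u_m^\perp$.

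By (8) and (14),

$$\mathbb E\prod_m(1-X_m)_+^2\le\big(\mathbb E(1-X)_+^4\big)^{M/2}\le\theta^{M/2}.\tag{15}$$

Also $F_z\le\nu_d\le2$. Lemma 1 with $\epsilon=1$ therefore proves (6) when $\lambda\le200$. Assume $\lambda>200$ in the rest of this appendix.

### B.2 Proof of (6) for $M\ge4d$

Fix a standardized $z$. Let block $k$ have size $n_k$, and let $U_k$ and $S_k$ be the sums of $z$ and $X$ over it. Put $\psi(s)=(1-e^{-2s})/2$. Equations (8), (13), and (14), with Cauchy–Schwarz, give

$$\mathbb Ee^{-sS_k}\le e^{-n_k\psi(s)/\kappa},\qquad\mathbb EU_k^2\le\nu_dn_k,\qquad|\mathbb E[U_ke^{-sS_k}]|\le\frac{\nu_dn_ks\sqrt B}\kappa.$$

Expand $(\sum_kU_k)^2$ and use independence of the blocks. Each term involves at most two blocks, so

$$F_z(s)\le\nu_d(1+2\lambda s^2)e^{-\lambda'\psi(s)},\qquad\lambda'=\lambda\Big(1-\frac{2d}M\Big)\ge\frac\lambda2.$$

On $[0,1]$ we have $\max(s-s^2,0.4s)\le\psi(s)\le s$. Hence $e^{-\lambda'\psi}\le e^{-\lambda's}+\lambda's^2e^{-0.4\lambda's}$, and

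$$\lambda^2\int_0^1sF_z\,ds\le\nu_d\Big(\frac\lambda{\lambda'}\Big)^2+\frac C\lambda\le\nu_d+C\,\frac{\kappa+d}M.$$

Moreover, $F_z(1)\le C\lambda e^{-\lambda/5}$. Lemma 1 with $\epsilon=1/\lambda$ and (15) prove (6). ∎

### B.3 Proof of (6) for $M<4d$

Here $d>50$ and $\kappa<4d$. It suffices to show $R_M\le C(J/M+\rho^2\theta^{M/2})$. Define $V=1-(1-X)_+^2$. Then $0\le V\le\min(1,2X)$, and $\mathbb EV\ge1/\kappa$ by (8). The directions whose equators carry little weight form the set

$$A=\{u:\mathcal T\bar V(u)\le\eta/\kappa\},\qquad\eta=0.01.$$

**Lemma 2 (Poorly covered equators are rare).** $d\,\sigma(A)\le C\theta^{3d/5}$.

*Proof.* Consider a complete block. Apply (14) with $Y_1=\mathbf 1_A(u_1)$ and $Y_m=e^{-tV_m/2}$ for $2\le m\le d$, where $t>0$. Conditional Jensen bounds the left side from below, giving

$$\sigma(A)e^{-(d-1)t\eta/(2\kappa)}\le\sigma(A)^{1/2}(\mathbb Ee^{-tV})^{(d-1)/2}.$$

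Convexity gives $\mathbb Ee^{-tV}\le\theta+e^{-t}/\kappa$. Choose $e^{-t}=\eta\theta$ and use $e^{1/\kappa}\le1/\theta$. Then

$$\sigma(A)^{1/(d-1)}\le(\eta\theta)^{-\eta/\kappa}\,\theta\,(1+\eta/\kappa)\le\theta^{1-\eta(2+\log(1/\eta))}\le\theta^{0.93}.$$

Since $d>50$, this yields $\sigma(A)\le\theta^{0.9d}$.

For a second bound, let $g=\bar V/\mathbb EV$, so that $\|g\|_2^2\le\kappa<4d$. Let $P$ be the degree-two harmonic part of $g$. Then

$$\mathcal Tg-1=-\frac P{d-1}+r,\qquad\|r\|_2\le\tau_4\|g\|_2\le Cd^{-3/2}.$$

Gaussian hypercontractivity bounds the $L^6(\gamma)$ norm of a quadratic polynomial by five times its $L^2(\gamma)$ norm. Apply it to the homogeneous extension of $P$ and factor out the independent squared radius, whose $L^6$ norm is at least its $L^2$ norm. This gives $\|P\|_6\le5\|P\|_2\le C\sqrt d$ on the sphere.

On $A$ we have $\mathcal Tg<1/2$, so either $|P|/(d-1)>1/4$ or $|r|>1/4$. Markov's inequality with the sixth and second moments, respectively, gives $\sigma(A)\le Cd^{-3}$. Combining the two bounds,

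$$\sigma(A)\le(Cd^{-3})^{1/3}(\theta^{0.9d})^{2/3}.\qquad∎$$

**A small normalizer remains unlikely given any one draw.** Let $\Omega_0=\{\sum_mV_m\le\lambda/1000\}$. If $M\le6d/5$, let $\Omega_1$ be the event that some direction in the first block belongs to $A$. Otherwise let $\Omega_1$ be empty. Lemma 2 gives $\Pr(\Omega_1)\le C\theta^{M/2}$.

Put $\Omega=\Omega_0\setminus\Omega_1$ and $\delta=e^{-\lambda/1000}$. We claim that

$$\Pr(\Omega\mid r_m,\zeta_m,u_m)\le\delta\qquad\text{for every }m.\tag{16}$$

We use $e^{-2V}\le1-0.8V$ in two cases.

- If $M>6d/5$, or if $m$ is outside the first block, at least $M/6$ draws lie in other blocks. Exponential Markov and (14), applied to these draws, give the bound $\exp(\lambda/1000-0.4\lambda/6)\le\delta$.
- Otherwise, the block of $m$ contains at least $M/2$ other draws. If $u_m\in A$, the probability is zero. If $u_m\notin A$, each of these draws has conditional mean of $V$ at least $\eta/\kappa$. The conditional form of (14) gives the bound $\exp(\lambda/1000-0.2\eta\lambda)=\delta$.

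**The residual on this event.** We next show that every standardized $z$ satisfies

$$\mathbb E\Big[\Big(\sum_mz_m\Big)^2\mathbf 1_\Omega\Big]\le CM\delta^{1/4}.\tag{17}$$

If $M\le\delta^{-3/4}$, Cauchy–Schwarz and (16) bound the left side by $M^2\delta\le M\delta^{1/4}$.

Otherwise, put $T=\delta^{-1/8}\sqrt M$, $z''=z\mathbf 1\{|z|>T\}$, and $z'=z-z''$. Then $\mathbb E|z''|\le1/T$. Apply (16) to the diagonal terms, and apply (13) with $g=|z''|$ to the cross terms:

$$\mathbb E\Big[\Big(\sum_mz''_m\Big)^2\mathbf 1_\Omega\Big]\le M\delta+\frac{M^2}{T^2}+\frac{3M}{d+1}\le CM\delta^{1/4}.$$

The last step uses $3M/(d+1)\le12\le12M\delta^{3/4}$.

The variable $Y=z'/T$ satisfies $|Y|\le1$, $|\mathbb EY|\le1/M$, and $\mathbb EY^2\le1/M$. Since $e^{\pm2Y}\le1\pm2Y+5Y^2$, (14) gives $\mathbb Ee^{\pm\sum_mY_m}\le e^{7/2}$. Hence $\mathbb E(\sum_mY_m)^4\le C$. By Cauchy–Schwarz and $\Pr(\Omega)\le\delta$,

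$$\mathbb E\Big[\Big(\sum_mz'_m\Big)^2\mathbf 1_\Omega\Big]\le CT^2\sqrt\delta=CM\delta^{1/4}.$$

This proves (17).

**Combining the events.** Use $\|\widehat o-o\|\le\rho$ on $\Omega_1$, and use (9) elsewhere. Outside $\Omega_0$ we have $\kappa S\ge M/2000$. Equations (13), (15), and (17), with the residual bounds summed over the coordinates of $Z$, give

$$R_M\le C\rho^2\theta^{M/2}+C\frac JM+C\lambda^2e^{-\lambda/4000}\frac JM\le C\Big(\frac JM+\rho^2\theta^{M/2}\Big).\qquad∎$$

## C Extremal Attention Rows

### C.1 Proof of Theorem 1(b) and (c)

**Realizing a finite experiment.** Fix positive probability vectors $\alpha,\pi$ and scalar values $v_j$. Take

$$x=e_1,\qquad y_j=(\log\alpha_j)e_1+jTe_2,\qquad q=\sum_j\pi_jp_j.$$

The attention weights are $\alpha_j$. Let $w_j=\alpha_j/\pi_j$, and let $r$ be the mixture label of a draw. Then

$$W=\mathbb E[w_r\mid\omega],\qquad Z=\mathbb E[w_r(v_r-o)\mid\omega].$$

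Jensen's inequality gives $\chi^2(Q\|q)\le\operatorname{Var}w_r$ and $J_o\le\mathbb E[w_r^2(v_r-o)^2]$. As $T\to\infty$ with the label and Gaussian noise fixed, $(W,Z)\to(w_r,w_r(v_r-o))$. By bounded convergence, the risk tends to that of the self-normalized estimator based on iid labels. It therefore suffices to construct label experiments.

**Part (b).** Let $\eta,\delta>0$ be small, and let $t=\sqrt{J/\kappa}\le\rho$. Take

$$\pi=\Big(\theta,\frac1{2\kappa},\frac1{2\kappa}\Big),\qquad\alpha=\Big(\eta,\frac{1-\eta}2,\frac{1-\eta}2\Big),\qquad v=(1-\delta)(\rho,t,-t).$$

For small $\eta$ we have $\mathbb Ew_r^2=\eta^2/\theta+(1-\eta)^2\kappa\le\kappa$. As $\eta\to0$, the variance coefficient tends to $(1-\delta)^2J$ and the radius tends to $(1-\delta)\rho$. The experiment is therefore eventually admissible.

Let $N\sim\operatorname{Bin}(M,1/\kappa)$ count draws of the last two labels. In the limit $\eta\to0$, the error is $(1-\delta)\rho$ when $N=0$. Otherwise it is the average of $N$ independent signs, multiplied by $(1-\delta)t$. Letting $\delta\to0$ gives

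$$\mathcal R_M\ge\rho^2\theta^M+\frac J\kappa\,\mathbb E[N^{-1};N\ge1].$$

By Cauchy–Schwarz, $\mathbb E[N^{-1};N\ge1]\ge\Pr(N\ge1)^2/\mathbb EN=(1-\theta^M)^2\kappa/M$. This proves (4).

**Part (c).** Fix $0<\eta<1$. Let $w_r$ take the values $\eta$ and $1+B/(1-\eta)$, with probabilities $\pi$ chosen to give mean one. Its variance is $B$, and its third central moment is

$$\mu_3=B\Big(\frac B{1-\eta}-(1-\eta)\Big).$$

Set $\alpha_j=\pi_jw_j$ and $v_j=1-1/w_j$. Then $o=0$, and the experiment is admissible with $J=B$ and $\rho=\max_j|v_j|$.

The error is $\Delta/(1+\Delta)$, where $\Delta=M^{-1}\sum_m(w_{r_m}-1)\ge\eta-1$. Its square is $\Delta^2-2\Delta^3+3\Delta^4+O(|\Delta|^5)$, with constants depending on $\eta$ and $B$. The summands are bounded and iid, so the risk is

$$\frac BM+\frac{9B^2-2\mu_3}{M^2}+O(M^{-5/2}).$$

Since $9B-2\mu_3/B\to7B+2$ as $\eta\to0$, part (c) follows. ∎

### C.2 Optimality in Theorem 2

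**Realizing functions of the direction.** Let $w>0$ and $f$ be bounded measurable functions on the sphere, with $\int w\,d\sigma=1$ and $\int wf\,d\sigma=0$. Extend them to be constant along rays. For $T\ge2$, take $q=\mathcal N(0,T^2I_d)$ and $x=0$. Draw $\xi_1,\dots,\xi_L$ independently from the density $w\gamma$, and set $y_j=T\xi_j$ and $v_j=f(\xi_j)$.

A Gaussian integral gives

$$\|p_j/q\|_{L^2(q)}=c_{d,T}\exp\Big(\frac{T^2\|\xi_j\|^2}{2(2T^2-1)}\Big),$$

which has finite mean. Write $\omega=T\xi$ and $\gamma_T=\mathcal N(0,T^{-2}I_d)$. As $L\to\infty$, the strong law of large numbers in Hilbert space gives, almost surely, $o\to0$ and

$$W\to\frac{(w\gamma)*\gamma_T}\gamma,\qquad Z\to\frac{(wf\gamma)*\gamma_T}\gamma\qquad\text{in }L^2(\gamma).$$

As $T\to\infty$, these limits converge almost everywhere to $w$ and $wf$. They are dominated by a multiple of $e^{\|\xi\|^2/10}\in L^2(\gamma)$.

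Hence there is a deterministic sequence of finite rows and proposals with $(W,Z)\to(w,wf)$ in $L^2(\gamma)$ and $\limsup\rho_v\le\|f\|_\infty$. Along it, $J_o$, $\chi^2(Q\|q)$, and the normalizer error converge to their values for $(w,wf)$. For each fixed $M$, the output risk also converges, by bounded convergence.

**The factor $\nu_d$.** Let $H(u)=\operatorname{Re}(e_1^\top u+\mathrm i\,e_2^\top u)^4$, a spherical harmonic of degree four. It gives equality in (13) over complete blocks. For $M$ divisible by $d$, the choice $w=1+H/2$, $f=0$ attains (5) in the limit. The choice $w=1$, $f=H$ gives limiting risk $\nu_dJ/M$, with $J=\|H\|_2^2$ and coverage error tending to zero. Letting $M\to\infty$ shows that $\nu_d$ cannot be lowered in (6).

**The exponent.** Let $M=d$. Let $A_t$ be the set of unit vectors within distance $t$ of some coordinate vector $e_i$, and put $a=\sigma(A_t)\asymp_dt^{d-1}$. The group $O(d)$ has dimension $d(d-1)/2$. For small $t$, all $d$ columns therefore lie in $A_t$ with probability at least

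$$c_dt^{d(d-1)/2}\ge c_d'a^{d/2}.$$

Set $w=\eta$ on $A_t$ and $w=(1-\eta a)/(1-a)$ elsewhere, and take $f=\mathbf 1_{A_t}-\eta a$. As $\eta\to0$, we have $J\to0$ and $\theta\to a$, while $\|f\|_\infty\le1$. When all directions lie in $A_t$, the error is $1-\eta a$. The limiting risk is thus at least $c_d'\theta^{M/2}$. Letting $t\to0$ rules out every exponent $\beta M$ with $\beta>1/2$. ∎

## D Proofs of the Corollaries

**Proof of Corollary 1.** The ratio bounds follow from (3), (4), and $\theta^M\le e^{-M/\kappa}$.

Theorem 1(a) and (7) give $\mathcal R_M\le\min\{\rho^2,C\mathcal E_M\}$. By (4), $\mathcal R_M\ge\rho^2/2$ when $\theta^M\ge1/2$, and $\mathcal R_M\ge\mathcal E_M/4$ otherwise.

A constant multiple of the stated budget suffices, because $\mathcal R_M\le C\mathcal E_M$ and $\rho/\delta\ge2$. Conversely, suppose $\mathcal R_M\le\delta^2$. Then (4) forces $\theta^M\le\delta^2/\rho^2\le1/4$, and hence also $9J/(16M)\le\delta^2$. ∎

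**Proof of Corollary 2.** The map $q\mapsto\int\|G\|^2/q$ is convex. Cauchy–Schwarz gives

$$1-\theta_i(q)=\Big(\int\frac{Q_i^2}q\Big)^{-1}=\inf\Big\{\int g^2q:\ g\ge0,\ \int gQ_i=1\Big\}.$$

The right side is an infimum of linear functions of $q$. Thus $\theta_i$ is convex and nonnegative, and so is every power of it with exponent at least one. This proves convexity of $\mathcal G_M$.

Theorem 1(a), extended to vanishing coefficients by taking limits, gives $\mathcal F_M\le C\mathcal G_M$. For $q\in\mathcal Q$, the mixture $q'=(q+q_0)/2$ satisfies

$$J_{o,i}(q')\le2J_{o,i}(q),\qquad\theta_i(q')\le1-\frac1{2\kappa_0}.$$

Now use $\mathcal G_M(\widehat q)\le\mathcal G_M(q')$ and take the infimum over $q$. For ORF, replace Theorem 1(a) by (6). ∎
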